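\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Short Convergence Proof for\\ Private Zeroth-Order Optimization with Public Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order updates are cheap to privatize but noisy, and gradients on public data can steady them. Gong and Li proved a non-convex convergence theorem for PAZO-M, an optimizer that mixes the two. Their proof passes through a smoothed objective and estimates five terms separately. We replace these estimates by one identity, obtained from $2ab=a^2+b^2-(a-b)^2$. The resulting proof takes about a page and relies on no outside lemma. It recovers their bound, with the same parameters and constants, for every mixing coefficient that their proof admits. Their statement omits this restriction on the coefficient, and we show that it is false without one. Capping the stepsize gives the claimed rate for all coefficients.
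\end{abstract}

\section{Introduction}

Training with differential privacy (DP) usually requires clipping a gradient for every sample~\cite{abadi}. Zeroth-order methods clip and perturb only a scalar, a finite difference of the loss along a random direction~\cite{dpzero}, at the price of a large variance. The PAZO-M algorithm of Gong and Li~\cite{pazo} offsets this variance by mixing the private estimate with a gradient on public data. Their main convergence result~\cite[Theorem~4.1, in full Theorem~B.3]{pazo} gives the error rate $O(\frac{1-\alpha}{\alpha}\sqrt d)$ plus bias and sampling terms, where $d$ is the dimension and $\alpha$ is the weight of the public gradient.

The hard part of the analysis is the interaction of the two halves of the update. The proof in~\cite{pazo} first averages over the random direction, which produces the gradient of a smoothed objective. That vector must then be compared with both the private and the public gradient. We complete squares \emph{before} averaging. The interaction is then a product of two scalars, and no smoothed objective appears. This note makes three contributions.

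\begin{enumerate}
\item \textbf{A shorter proof.} One identity (Lemma~\ref{lem:id}) handles the public bias, the finite-difference error and their interaction together. What remains is a variance computation and a telescoping sum.
\item \textbf{The full statement.} We recover the explicit bound of~\cite{pazo} with no loss in any constant. The proof allows any number of queries per round, while the original is written for one.
\item \textbf{The range of $\alpha$.} We show that the original statement needs a restriction on $\alpha$, and that a capped stepsize removes the restriction.
\end{enumerate}

\section{Related Work and Preliminaries}

\paragraph{Biased gradient methods.}
We follow the usual scheme of telescoping the smoothness inequality~\cite{gl}. Completing a square to isolate a bias is also standard; see Ajalloeian and Stich~\cite[Lemma~2]{as}. Their lemma takes as input a bound on the bias vector of the whole update, a vector that we never form. Gong and Li complete squares as well, but only between vectors that have already been averaged.

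\paragraph{Zeroth-order optimization.}
If $\phi$ is $L$-smooth, then $\phi(x\pm\lambda u)$ is within $L\lambda^2\norm u^2/2$ of $\phi(x)\pm\lambda\ip{\nabla\phi(x)}{u}$. Subtracting gives
\begin{equation}\label{eq:fd}
\left|\frac{\phi(x+\lambda u)-\phi(x-\lambda u)}{2\lambda}-\ip{\nabla\phi(x)}{u}\right|\le\frac{L\lambda\norm u^2}{2}.
\end{equation}
Working with this scalar error in place of a smoothed objective is not new. The closest argument we know is that of Kozak et al.~\cite[Proposition~4.3 and Remark~4.6]{kozak}, which is essentially the case $\alpha=0$ of ours. It needs a stepsize small enough for the zeroth-order step to descend on its own. The stepsize in~\cite{pazo} exceeds that limit by a factor of order $\sqrt d$, so the public step has to pay for the overshoot. Our identity accounts for this exchange.

\paragraph{Private and hybrid zeroth-order methods.}
Privatizing the scalar finite difference, and bounding its second moment through~\eqref{eq:fd}, come from DPZero~\cite{dpzero}. Without privacy, Addax~\cite{addax} mixes first- and zeroth-order estimates, and Ryabchenko et al.~\cite{hints} use auxiliary directions as control variates. These works analyze other algorithms, and we know of no proof of the PAZO-M theorem besides the original. The parameter choices and the final balancing of $T$ below are those of~\cite{pazo}.

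\section{PAZO-M: Algorithm and Notation}

\subsection{The Update}

Let $f(x;\xi)$ be the loss of $x\in\mathbb R^d$ on a sample $\xi$. Let $f$ be its average over the $n$ private samples, and let $f'$ be the average loss on the public samples. Fix $\alpha\in(0,1)$ and write
\[
\beta=1-\alpha,\qquad s=\sqrt d .
\]
Round $t$ draws the following, independently of each other and of the past:
\begin{itemize}
\item a batch $B$ of $b$ independent private samples;
\item a batch of $b'$ independent public samples, whose average gradient at $x_t$ is $g_{\rm pub}$;
\item directions $u_1,\dots,u_q$, uniform on the sphere of radius $d^{1/4}$;
\item noises $z_1,\dots,z_q\sim\mathcal N(0,qC^2\sigma^2/b^2)$.
\end{itemize}
It then sets $x_{t+1}=x_t-\eta v$, where
\[
v=\alpha g_{\rm pub}+\frac\beta q\sum_{j=1}^q\big(\Delta_B(u_j)+z_j\big)u_j,\qquad
\Delta_B(u)=\frac1b\sum_{\xi\in B}\mathrm{clip}_C\Big(\frac{f(x_t+\lambda u;\xi)-f(x_t-\lambda u;\xi)}{2\lambda}\Big),
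\]
and $\mathrm{clip}_C$ is the projection onto $[-C,C]$. By symmetry, each direction $u$ satisfies
\begin{equation}\label{eq:iso}
\norm u^2=s,\qquad \E\ip au^2=\norm a^2/s\quad\text{for every fixed }a\in\mathbb R^d .
\end{equation}

\subsection{Privacy Calibration}

The theorem in~\cite{pazo} takes as given constants $c_1,c_2$, from the moments accountant~\cite{abadi}, such that $T$ rounds are $(\varepsilon,\delta)$-DP when $\varepsilon<c_1b^2T/n^2$ and
\begin{equation}\label{eq:priv}
\sigma=b\nu\sqrt T,\qquad\text{where } \nu=\frac{c_2\sqrt{\log(1/\delta)}}{n\varepsilon}.
\end{equation}
We keep this hypothesis. It enters the convergence proof only through the value of $\sigma$.

\section{Convergence Analysis}

The assumptions are those of~\cite{pazo}. Variances are conditional on $x_t$, and $f$ need not be convex.

\begin{definition}[$\gamma$-similarity]
The two datasets are $\gamma$-similar if every iterate obeys $\norm{\nabla f'(x_t)-\nabla f(x_t)}\le\gamma$.
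\end{definition}
\begin{assumption}Each $f(\cdot;\xi)$ is $M$-Lipschitz.\end{assumption}
\begin{assumption}Each $f(\cdot;\xi)$ has an $L$-Lipschitz gradient.\end{assumption}
\begin{assumption}A random private sample satisfies $\E\norm{\nabla f(x_t;\xi)-\nabla f(x_t)}^2\le\sigma_1^2$.\end{assumption}
\begin{assumption}A random public sample satisfies $\E\norm{\nabla f'(x_t;\xi')-\nabla f'(x_t)}^2\le\sigma_2^2$.\end{assumption}

Let $F=f(x_0)-\inf f<\infty$ and $\Psi_T=\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x_t)}^2$. Put
\[
P=\alpha s+2\beta,\quad Q=\alpha+\beta s,\quad m=\alpha+\frac\beta s,\qquad
\eta_\star=\frac{P}{4L\beta Q},\quad \bar\eta=\min\Big\{\eta_\star,\frac1{Lm}\Big\}.
\]
Here $\eta_\star$ is the stepsize of~\cite{pazo}. The cap is inactive for $\alpha\le2/3$ in every dimension, because then
\begin{equation}\label{eq:range}
4\beta Q-Pm=(4\beta^2-\alpha^2)s+\alpha\beta-2\beta^2/s\ \ge\ (2\beta-\alpha)(\alpha+\beta)\ \ge\ 0 .
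\end{equation}
The bias and sampling terms of~\cite{pazo} are
\[
\mathcal E=\frac{2\alpha s}{P}\,\gamma^2+\frac{\beta s}{Q}\,\frac{\sigma_1^2}{b}+\frac{\alpha^2s}{2\beta Q}\,\frac{\sigma_2^2}{b'} .
\]

\begin{theorem}[Convergence of PAZO-M]\label{thm:main}
Under $\gamma$-similarity and Assumptions 1--4, for every $\alpha\in(0,1)$ and $q\ge1$, PAZO-M with $\eta=\bar\eta$ and $C\ge d^{1/4}M$ satisfies
\begin{equation}\label{eq:short}
\Psi_T\le O\Big(\frac1T\Big)+O\Big(\gamma^2+\frac{\sigma_1^2}{b}+\frac{\sigma_2^2}{b'}+\frac{\sigma^2}{b^2}+\lambda^2\Big).
\end{equation}
If $\sigma$ is given by~\eqref{eq:priv} and
\begin{equation}\label{eq:params}
\lambda\le\frac1{Ld^{5/4}},\qquad C=1+\sqrt2\,d^{1/4}M,\qquad T=\frac1{\eta\beta C\nu}\sqrt{\frac{2F}{Ls}},
\end{equation}
then $\Psi_T\le O\big(\frac{1-\alpha}{\alpha}\sqrt d\big)+\mathcal E$, with a constant that depends only on $M$ and $\nu\sqrt{LF}$.
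\end{theorem}

At $\eta=\eta_\star$, the choices~\eqref{eq:params} are exactly those of~\cite{pazo}. The short form of their theorem suppresses the terms in $\lambda$, which appear in its full form. Ours is absorbed in $O(1/T)$ once $\lambda\le T^{-1/2}$. Since $\Psi_T\le M^2$ always, much of the content lies in the constants, so we also compare with the full form. In our notation, with $\kappa=L\lambda d^{3/4}/2$, the bound of~\cite[Theorem~B.3]{pazo} reads
\begin{equation}\label{eq:GL}
\Psi_T\le\frac{16sL\beta QF}{P^2T}+\frac{\beta s^2C^2\sigma^2}{2Qb^2}+\mathcal E
+\frac{\beta s}{Q}\kappa^2+\Big(\frac{4\beta s}{P}+\frac{\alpha s}{Q}\Big)\kappa M+\frac\alpha Q\gamma(M+s\kappa).
\end{equation}
Its proof assumes $\alpha L\eta_\star<1$, although its statement does not.

\begin{proposition}[The original statement]\label{prop:orig}
\textup{(a)} Keep the assumptions of Theorem~\ref{thm:main}, but take $\eta=\eta_\star$. If $\alpha L\eta_\star\le1$, then~\eqref{eq:GL} holds, and~\eqref{eq:priv} and~\eqref{eq:params} give the rate $O(\frac{1-\alpha}{\alpha}\sqrt d)+O(\mathcal E)$.

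\textup{(b)} If $\alpha/\beta>2\sqrt2+2/\sqrt d$, then~\eqref{eq:GL} fails on some instance, whatever the stepsize. Moreover, the rate at $\eta=\eta_\star$ does not hold uniformly as $\alpha\to1$.
\end{proposition}

Part (a) covers every case treated by the original proof. Part (b) applies to $\alpha\ge5/6$ in all dimensions, and to $\alpha=3/4$ when $d\ge136$. The proofs are in Appendix~\ref{app}.

\section{Conclusion and Future Work}

Completing squares before averaging reduces the analysis of PAZO-M to one identity, and a capped stepsize extends the rate to every $\alpha\in(0,1)$. We have not located the exact value of $\alpha$ at which~\eqref{eq:GL} stops holding for the uncapped stepsize. As $d\to\infty$, Proposition~\ref{prop:orig} places it between $2/3$ and $0.74$. We also leave aside the separate results of~\cite{pazo} that assume a bounded loss.

\appendix
\section{Detailed Convergence Analysis}\label{app}

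Sections~\ref{app:lem} and~\ref{app:M} contain the whole proof of Theorem~\ref{thm:main}. Section~\ref{app:orig} checks it against the original statement. Section~\ref{app:PS}, on which nothing else depends, applies the same idea to the other two algorithms of~\cite{pazo}.

\subsection{Lemma}\label{app:lem}

\begin{lemma}\label{lem:id}
Let $u$ satisfy~\eqref{eq:iso}, let $\Delta$ be a square-integrable scalar function of $u$, and fix $g,h\in\mathbb R^d$ and $\theta\ge0$. Then $w=\alpha h+\beta\Delta u$ satisfies
\[
\E\big[2\ip gw-\theta\norm w^2\big]=m\norm g^2-\alpha\norm{h-g}^2-\beta\,\E(\Delta-\ip gu)^2-c\,\E\Delta^2+R,
\]
where $c=\beta(\theta Q-1)$ and $R=\alpha(1-\theta m)\norm h^2+\theta\alpha\beta\,\E(\Delta-\ip hu)^2$. In particular, $R\ge0$ if $\theta m\le1$.
\end{lemma}

\begin{proof}
We have $\ip gw=\alpha\ip gh+\beta\Delta\ip gu$ and $\norm w^2=\alpha^2\norm h^2+2\alpha\beta\Delta\ip hu+\beta^2s\Delta^2$. Apply $2ab=a^2+b^2-(a-b)^2$ to each of the three products, and then use~\eqref{eq:iso}:
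\begin{align*}
2\,\E\ip gw&=m\norm g^2+\alpha\norm h^2+\beta\,\E\Delta^2-\alpha\norm{h-g}^2-\beta\,\E(\Delta-\ip gu)^2,\\
\E\norm w^2&=\alpha m\norm h^2+\beta Q\,\E\Delta^2-\alpha\beta\,\E(\Delta-\ip hu)^2 .
\end{align*}
Subtract $\theta$ times the second line from the first.
\end{proof}

\subsection{Convergence of PAZO-M}\label{app:M}

\begin{theorem}[Full statement of Theorem~\ref{thm:main}]\label{thm:full}
Assume $\gamma$-similarity and Assumptions 1--4. Let $\alpha\in(0,1)$, $q\ge1$, $C\ge d^{1/4}M$ and $0<\eta\le\bar\eta$, and put $\kappa=L\lambda d^{3/4}/2$. Then
\begin{equation}\label{eq:full}
\Psi_T\le\frac{2s}{P}\Big(\frac{2F}{\eta T}+\frac{L\eta\beta^2sC^2\sigma^2}{b^2}\Big)+\mathcal E+2\kappa^2\Big(\frac\beta P+\frac{\beta s}{Q}\Big).
\end{equation}
With the choices~\eqref{eq:priv} and~\eqref{eq:params},
\begin{equation}\label{eq:rate}
\Psi_T\le\frac{4\beta s^{3/2}C\nu\sqrt{2LF}}{P}+\frac{\beta}{\alpha s}+\mathcal E
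\le\Big(4(1+\sqrt2M)\,\nu\sqrt{2LF}+\frac1d\Big)\frac{1-\alpha}{\alpha}\sqrt d+\mathcal E .
\end{equation}
\end{theorem}

\begin{proof}
Condition on the past, and write $\theta=L\eta$, $g=\nabla f(x_t)$, $h=\nabla f'(x_t)$ and $u=u_1$. Smoothness gives
\begin{equation}\label{eq:smooth}
\tfrac2\eta\big(f(x_t)-\E f(x_{t+1})\big)\ge\E\big[2\ip gv-\theta\norm v^2\big].
\end{equation}
Every finite difference has absolute value at most $M\norm u\le C$, so nothing is clipped. Hence $\Delta=\E_B\Delta_B(u)$ is the finite difference of $f$ itself. If $g_B$ denotes the average gradient on $B$, then~\eqref{eq:fd} gives
\begin{equation}\label{eq:err}
(\Delta_B(u)-\ip{g_B}{u})^2\le\kappa^2/s,\qquad(\Delta-\ip gu)^2\le\kappa^2/s .
\end{equation}

\emph{Noise.} Let $w=\alpha h+\beta\Delta u$, so that $\E v=\E w$. The $z_j$ are centered and independent of everything else, so they add $\beta^2sC^2\sigma^2/b^2$ to $\E\norm v^2$. The rest of $v$ is an average of $q$ vectors distributed as $y=\alpha g_{\rm pub}+\beta\Delta_B(u)u$. By convexity its second moment is at most $\E\norm y^2$. Given $u$, the vector $y$ has mean $w$ and variance at most $\alpha^2\sigma_2^2/b'+\beta^2s\operatorname{Var}_B\Delta_B(u)$. By~\eqref{eq:err} and~\eqref{eq:iso},
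\[
\E\operatorname{Var}_B\Delta_B(u)\le\E(\Delta_B(u)-\ip gu)^2\le2\,\E\ip{g_B-g}{u}^2+\frac{2\kappa^2}{s}\le\frac2s\Big(\frac{\sigma_1^2}{b}+\kappa^2\Big).
\]
Therefore
\begin{equation}\label{eq:noise}
\E\norm v^2\le\E\norm w^2+V,\qquad V=\frac{\alpha^2\sigma_2^2}{b'}+\beta^2\Big(\frac{2\sigma_1^2}{b}+2\kappa^2+\frac{sC^2\sigma^2}{b^2}\Big).
\end{equation}

\emph{Descent.} Apply Lemma~\ref{lem:id} to $w$. Since $\theta\alpha\le\theta m\le1$, we have $R\ge0$ and $c\le\theta\beta^2s$. Since $\eta\le\eta_\star$, we also have $c\le P/4-\beta\le\alpha s/4$. By~\eqref{eq:err} and~\eqref{eq:iso}, $\E\Delta^2\le2(\norm g^2+\kappa^2)/s$. So, whatever the sign of $c$,
\begin{equation}\label{eq:c}
c\,\E\Delta^2\le\tfrac\alpha2\norm g^2+2\theta\beta^2\kappa^2 .
\end{equation}
As $m-\alpha/2=P/(2s)$, inserting~\eqref{eq:noise}, the lemma, \eqref{eq:err} and~\eqref{eq:c} into~\eqref{eq:smooth} yields
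\begin{equation}\label{eq:step}
\frac P{2s}\norm g^2\le\frac2\eta\big(f(x_t)-\E f(x_{t+1})\big)+\alpha\gamma^2+\frac{\beta\kappa^2}{s}+\theta\,(V+2\beta^2\kappa^2).
\end{equation}
Take total expectations, average over $t<T$, and multiply by $2s/P$. In the last term, use $2s\theta/P\le s/(2\beta Q)$ on everything except the privacy noise. This gives~\eqref{eq:full}, and hence~\eqref{eq:short}.

\emph{Rate.} With $\sigma^2/b^2=\nu^2T$ and $T$ as in~\eqref{eq:params}, both summands in the first bracket of~\eqref{eq:full} equal $\beta C\nu\sqrt{2LFs}$. Since $\kappa\le1/(2s)$ and $P,Q\ge\alpha$, the last term of~\eqref{eq:full} is at most $\beta/(\alpha s)$. This is the first inequality in~\eqref{eq:rate}. The second follows from $P\ge\alpha s$ and $C\le(1+\sqrt2M)\sqrt s$.
\end{proof}

As in~\cite{pazo}, the value of $T$ in~\eqref{eq:params} is treated as an integer. Rounding up a value $T\ge1$ multiplies the first term of~\eqref{eq:rate} by at most $3/2$.

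\subsection{Proof of Proposition~\ref{prop:orig}}\label{app:orig}

\paragraph{The constants.}
Let $\eta=\eta_\star$, and first suppose $\theta m\le1$, so that Theorem~\ref{thm:full} applies. The terms of~\eqref{eq:full} without $\kappa$ are exactly the first three terms of~\eqref{eq:GL}. Since $P\le2s$ and $Q\le s$, the coefficient of $\kappa M$ in~\eqref{eq:GL} satisfies
\[
\frac{4\beta s}{P}+\frac{\alpha s}{Q}\ \ge\ \frac{2\beta}{P}+1\ \ge\ \frac{2\beta}{P}+\frac{\beta s}{Q}.
\]
If $\kappa\le M$, this shows that~\eqref{eq:full} implies~\eqref{eq:GL}. If $\kappa>M$, the $\kappa M$ term alone is at least $M^2\ge\Psi_T$. Neither case uses the last term of~\eqref{eq:GL}.

\paragraph{The rest of part (a).}
It remains to treat $\theta\alpha\le1<\theta m$, where the only step lost in Section~\ref{app:M} is $R\ge0$. Now $1-\theta m\ge-\theta\beta/s$, so by~\eqref{eq:iso}
\begin{align*}
R\ge\theta\alpha\beta\,\E\big[\Delta^2-2\Delta\ip hu\big]
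&\ge-\theta\alpha\beta\,\E\big[\ip gu^2+2\Delta\ip{h-g}{u}\big]\\
&\ge-\frac\beta s\norm g^2-\frac{2\theta\alpha\beta}{s}\gamma(M+\kappa).
\end{align*}
The last step uses Cauchy--Schwarz and $\E\Delta^2\le(M+\kappa)^2/s$. Here $c=\alpha s/4-\beta/2$, which is positive because $\theta Q\ge\theta m>1$. So~\eqref{eq:c} improves by $\frac\beta s\norm g^2$, which cancels the first loss. The second loss adds $\frac\alpha Q\gamma(M+\kappa)$ to~\eqref{eq:full}. This is at most the unused last term of~\eqref{eq:GL}, so~\eqref{eq:GL} follows as before.

For the rate, \eqref{eq:range} shows that $\alpha>2\beta$ in this case, so $\gamma^2\le\mathcal E$. The condition $\theta\alpha\le1$ reads $s(\alpha^2-4\beta^2)\le2\alpha\beta$, which forces $\alpha\le4\beta$. Under~\eqref{eq:params} the added term is thus at most $\gamma^2+(M+1)^2\le\mathcal E+4(M+1)^2\beta s/\alpha$.

\paragraph{Part (b).}
Give every private and public sample the loss equal to $\norm x^2/2$ on the unit ball and to $\norm x-1/2$ outside it. Start from $\norm{x_0}=1$. Then $L=M=1$, $F=1/2$, $\gamma=\sigma_1=\sigma_2=0$, and $\Psi_T\ge1/T$ for any stepsize. For $T=1$ and $\lambda,\sigma\to0$, the right side of~\eqref{eq:GL} tends to $8s\beta Q/P^2$. This is less than $1$, because
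\[
P^2-8s\beta Q=(\alpha s-2\beta)^2-8\beta^2s^2>0\qquad\text{when }\alpha/\beta>2\sqrt2+2/s .
\]
For the rate, fix $b=n$ large enough that the privacy hypothesis holds, and let $\alpha\to1$ with $\eta=\eta_\star$. The horizon $T=\frac{4Q}{PC\nu}\sqrt{2LF/s}$ has a finite positive limit, so $\Psi_T$ stays bounded away from $0$. The claimed rate tends to $0$. \qed

\subsection{Convergence of PAZO-P and PAZO-S}\label{app:PS}

These two variants draw $k$ public batch gradients $g_1,\dots,g_k$ per round. Their updates have no interaction term, so one completed square is enough.

\paragraph{PAZO-P.}
This is the update with $\alpha=0$ and with directions uniform on the sphere of radius $\sqrt k$ in a $k$-dimensional subspace that contains $g_1,\dots,g_k$. Let $\Pi$ be the orthogonal projection onto that subspace. Take $\eta=1/(2Lk)$ and $C\ge\sqrt kM$, so that nothing is clipped, and put $\rho=L\lambda k/2$. For $w=\Delta u$, inequality~\eqref{eq:fd} gives
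\[
2\ip gw-\theta\norm w^2\ge2\Delta\ip gu-\Delta^2\ge\ip gu^2-\rho^2 .
\]
Moreover $\E\ip gu^2=\E\norm{\Pi g}^2\ge\norm g^2-\E\norm{g-g_1}^2\ge\norm g^2-\gamma^2-\sigma_2^2/b'$. The argument for~\eqref{eq:noise} gives $V=k(2\sigma_1^2/b+2\rho^2+C^2\sigma^2/b^2)$. Telescoping~\eqref{eq:smooth} then yields
\[
\Psi_T\le\frac{4LkF}{T}+\Big(\gamma^2+\frac{\sigma_2^2}{b'}\Big)+2\rho^2+\frac{\sigma_1^2}{b}+\frac{C^2\sigma^2}{2b^2}.
\]
Because $\Psi_T\le M^2$, any summand $Y$ may be replaced by $\min\{Y,M^2\}\le M\sqrt Y$. Doing so for the bracket and for one copy of $\rho^2$ implies the explicit bound of~\cite[Theorem~B.4]{pazo}. With~\eqref{eq:priv}, $C=1+\sqrt{2k}M$ and $T=\sqrt{8LkF}/(C\nu)$, the first and last terms sum to $2C\nu\sqrt{2LkF}=O(k)$, as stated there.

\paragraph{PAZO-S.}
Here $v$ is a privately selected $g_j$, possibly plus $z'\sim\mathcal N(0,\epsilon^2I_d)$. For $\eta\le1/L$ and any selection rule,
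\[
2\ip gv-\theta\norm v^2\ge\norm g^2-\norm{v-g}^2\ge\norm g^2-3\Big(\gamma^2+\sum_{j=1}^k\norm{g_j-h}^2+\norm{z'}^2\Big).
\]
Telescoping~\eqref{eq:smooth} gives $\Psi_T\le2F/(\eta T)+3(\gamma^2+k\sigma_2^2/b'+d\epsilon^2)$, which is~\cite[Theorem~4.3]{pazo} for fixed $k$ and $d$. The explicit version in~\cite[Theorem~B.5]{pazo} has no factor $k$, and we do not claim it. Its proof bounds the variance of the selected batch as if the index had been fixed in advance.

\end{document}
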